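\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\cb}{\mathbf c}
\newcommand{\mb}{\mathbf m}
\newcommand{\pb}{\mathbf p}
\newcommand{\qb}{\mathbf q}
\newcommand{\kb}{\mathbf k}
\newcommand{\vb}{\mathbf v}
\newcommand{\thetab}{\boldsymbol\theta}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Dc}{\mathcal D}

\title{Exact Matching in the Multidimensional $\nu$-Moment Problem Without a Regularity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

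\begin{document}
\maketitle

\begin{abstract}
The $\nu$-moment problem asks for a $d$-dimensional spectral density of maximal entropy with given covariances and $\nu$-cepstral coefficients. For $\nu\ge d/2$, Zhu and Zorzi obtained the $\nu$-th power of a positive rational function which matches the covariances exactly and the $\nu$-cepstral coefficients approximately. We prove that, for every $\nu\ge2$ and every $d$, such a power can match both exactly, with entropy arbitrarily close to the supremum, whenever the data come from a positive density. The rational function needs order $O(\log^2(1/\delta))$, uniformly in the dimension, where $\delta$ is the distance from infeasibility. This growth cannot be improved. On an open set of data we also find the entropy loss at order $n$ up to a constant factor.
\end{abstract}

\section{Introduction}

The second-order behavior of a stationary random field on $\Zbb^d$ is encoded in its spectral density, whereas measurements give access only to finitely many moments of that density. A classical way to bridge this gap is to maximize an entropy among the densities having the observed moments. For modeling purposes the outcome should be rational and of small order.

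For $d=1$ and covariance data, this program can be carried out by convex optimization \cite{BGL}. Cepstral coefficients were added in \cite{BEL} in order to determine the numerator of the spectrum as well. The dual optimum may then lie on the boundary. Enqvist \cite{Enq} moved it to the interior by regularization, at the cost of an error in the cepstral coefficients, and the same compromise is made in the recent vector-valued theory \cite{ZZ26}. For $d\ge3$ there is a second obstacle, since the optimal spectral measure may have a singular part \cite{KLR,RKL}.

Zhu and Zorzi dealt with the second obstacle through the \emph{$\nu$-moment problem}, in which the entropy and the cepstral coefficients depend on an integer $\nu\ge2$. Their regularized dual problem yields a spectrum $(P/Q)^\nu$, with $P$ and $Q$ positive trigonometric polynomials, which matches the covariances exactly and the $\nu$-cepstral coefficients approximately. They proved this for $\nu\ge d/2+1$ in \cite{ZZa} and for $\nu\ge d/2$ in \cite{ZZb}. When $P/Q$ has a realizable spectral factor, such a spectrum describes a cascade of $\nu$ identical filters. Two limitations remain: the length of the cascade grows with $d$, and the cepstral error is not guaranteed to vanish with the regularization parameter.

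In this paper we remove both limitations while retaining the cascade form. We allow the frequencies of the numerator and of the denominator to be sums of $n$ given lags, and we call $n$ the order. For all $\nu\ge2$ and all $d$, Theorem~\ref{thm:main} gives exact matching of all the moments, with entropy within $\epsilon$ of the supremum, at order $O(\log^2(1/(\delta\epsilon)))$. Here $\delta$ is the distance of the data from infeasibility, and the constants depend on $\nu$ only. The spectra of \cite{ZZa,ZZb} have order one, but an increase is unavoidable: by Theorem~\ref{thm:order}, exact matching may require an order proportional to $\log^2(1/\delta)$. Finally, Theorem~\ref{thm:rate} shows that on an open set of data the least entropy loss at order $n$ is comparable to $\sqrt n\,e^{-2\pi\sqrt{(\nu-1)n}}$.

Root-exponential rates originate in Newman's work on the rational approximation of $|x|$ \cite{New}, and their exact order in $L^p$ was found by Vyacheslavov \cite{Vya}. We use an estimate of Ganelius \cite{Gan,TOS} for the upper bounds and Newman's integral inequality for the lower bounds. Our setting differs from theirs in that the approximant must be positive, the loss is asymmetric, and nonlinear moment equations must hold exactly, even when the optimal measure has a singular part. We solve these equations by the fixed-point argument for variational inequalities of Hartman and Stampacchia \cite{HS}.

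Section~\ref{sec:form} states the problem. Section~\ref{sec:lag} constructs rational densities which almost maximize the Lagrangian, and Section~\ref{sec:exact} derives exact matching from them. Section~\ref{sec:opt} is devoted to optimality, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:form}

Fix integers $d\ge1$ and $\nu\ge2$, and put $\nu'=\nu/(\nu-1)\le2$. Let $\Lambda=-\Lambda\subset\Zbb^d$ be a finite set containing $\mathbf 0$, with $\Lambda_0=\Lambda\setminus\{\mathbf0\}$ nonempty. Integrals without a domain are over the torus $\Tbb^d$ with its normalized Lebesgue measure $\mu$. As in \cite{ZZb} the field is real, so a \emph{density} is an even, nonnegative, integrable function $\Phi$. Set
\[
c_\kb(\Phi)=\int e^{i\ip{\kb}{\thetab}}\Phi\quad(\kb\in\Lambda),\qquad
m_\kb(\Phi)=\nu'\int e^{i\ip{\kb}{\thetab}}\Phi^{1/\nu'}\quad(\kb\in\Lambda_0),\qquad
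H(\Phi)=\nu'\int\Phi^{1/\nu'}.
\]
The $\nu$-entropy of \cite{ZZb} equals $\nu(H-\nu')$, so we work with $H$. Given real symmetric multisequences $\cb$ and $\mb$, the $\nu$-moment problem is
\begin{equation}\label{eq:primal}
H^*(\cb,\mb)=\sup\{H(\Phi):\ \cb(\Phi)=\cb,\ \mb(\Phi)=\mb\}.
\end{equation}
We say that $\Phi$ \emph{matches} the data if it satisfies both constraints.

Let $V$ be the space of polynomials $P=\sum_{\kb\in\Lambda}p_\kb e^{-i\ip{\kb}{\thetab}}$ with real coefficients $p_\kb=p_{-\kb}$, and let $V_0$ be the subspace where $p_{\mathbf0}=0$. We write $\ip{\pb}{\mb}=\sum_{\Lambda_0}p_\kb m_\kb$ and $\ip{\qb}{\cb}=\sum_\Lambda q_\kb c_\kb$. Cepstral errors are measured in the norm
\[
\|\mb\|=\max\{\ip{\pb}{\mb}:\ P\in V_0,\ \|P\|_\infty\le1\}.
\]
Testing with $\pm\cos\ip{\kb}{\thetab}$ shows that $|m_\kb|\le\|\mb\|$. By H\"older's inequality,
\begin{equation}\label{eq:apriori}
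\|\mb(\Phi)\|\le H(\Phi)\le2\qquad\text{if }\int\Phi=1 .
\end{equation}

Let $n\Lambda=\Lambda+\dots+\Lambda$ with $n$ summands. A function has \emph{order at most $n$} if it equals $A/B$, where $A$ and $B$ are real even trigonometric polynomials with frequencies in $n\Lambda$ and $B>0$ on $\Tbb^d$. The order of a sum or a product is at most the sum of the orders. Our model classes are
\[
\Rc_n=\{f^\nu:\ f>0\text{ on }\Tbb^d,\ f\text{ has order at most }n\}.
\]
The spectrum in \cite[Theorem~1]{ZZb} belongs to $\Rc_1$.

\begin{problem}
With no relation imposed between $\nu$ and $d$, find $\Phi\in\Rc_n$ which matches the data and has $H(\Phi)$ close to $H^*(\cb,\mb)$, with $n$ as small as possible.
\end{problem}

\begin{example}
Take $d=1$, $\nu=2$ and $\Lambda=\{0,\pm1\}$, and write $x_+=\max\{x,0\}$. Expanding the square shows that every density of unit mass satisfies
\[
\int\big(\Phi^{1/2}-2(\cos\theta)_+\big)^2\le2\big(1-m_1(\Phi)\big).
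\]
Positive densities reach values of $m_1$ arbitrarily close to $1$. To match their moments by $f^2$, the rational function $f$ must approximate a function with corners. This is the reason why the order has to grow.
\end{example}

\section{Rational near-maximizers of the Lagrangian}\label{sec:lag}

For $P,Q\in V$, the part of the Lagrangian that depends on $\Phi$ is
\begin{equation}\label{eq:L}
L(\Phi,P,Q)=\int\big(\nu'P\Phi^{1/\nu'}-Q\Phi\big)
=p_{\mathbf0}H(\Phi)+\ip{\pb}{\mb(\Phi)}-\ip{\qb}{\cb(\Phi)} .
\end{equation}
For $r\ge0$ and $x\in\mathbb R$ define
\[
D(r,x)=r^\nu-\nu'xr^{\nu-1}+\frac{x_+^\nu}{\nu-1}.
\]
This function is homogeneous of degree $\nu$. Writing $r=xu$, we have
\begin{equation}\label{eq:D}
D(xu,x)=
\begin{cases}
\dfrac{x^\nu(1-u)^2}{\nu-1}\displaystyle\sum_{j=1}^{\nu-1}ju^{j-1},&x>0,\ u\ge0,\\[3mm]
|x|^\nu\big(|u|^\nu+\nu'|u|^{\nu-1}\big),&x<0,\ u\le0.
\end{cases}
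\end{equation}
Thus $D\ge0$, with equality only at $r=x_+$. If $Q>0$, then for every density $f^\nu$ with $f\ge0$,
\begin{equation}\label{eq:gap}
L\big((P_+/Q)^\nu,P,Q\big)-L(f^\nu,P,Q)=\Dc(f;P,Q):=\int Q^{1-\nu}D(Qf,P).
\end{equation}
So the Lagrangian is maximized by $(P_+/Q)^\nu$, as found in \cite[Section~4]{ZZa}. The barriers of \cite{ZZa,ZZb} make this function rational by forcing $P>0$. We let $P$ change sign and approximate the positive part instead.

We use Ganelius' estimate \cite{Gan} in the following form \cite[Theorem~4.2]{TOS}. For each $r>0$ there is $C_r$ such that, for all sufficiently large $N$, some $\alpha_1,\dots,\alpha_N\in(0,1]$ satisfy
\begin{equation}\label{eq:Gan}
\max_{0\le x\le1}\ x^r\prod_{j=1}^N\left|\frac{x-\alpha_j}{x+\alpha_j}\right|\le C_r\,e^{-\pi\sqrt{Nr}} .
\end{equation}
Below, $C$ denotes a positive constant which may change from line to line.

\begin{lemma}\label{lem:switch}
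Let $a,b>0$, $n\ge1$ and $\tau=\exp(-\pi\sqrt{2n/(a+b)})$. There is a real rational function $u$ of degree at most $n$, without poles in $[-1,1]$, such that for $0<x\le1$
\[
0\le1-u(x)\le\min\{1,C(\tau/x)^a\},\qquad 0\le-u(-x)\le\min\{1,C(\tau/x)^b\},
\]
where $C$ depends only on $a$ and $b$.
\end{lemma}

\begin{proof}
For bounded $n$ we can take $u=0$, so let $n$ be large. Put
\[
r=\frac{a+b}4,\qquad \beta=\frac{a-b}2-1,\qquad J=\Big\lceil\log\frac1\tau\Big\rceil,\qquad N=\Big\lfloor\frac{n-2J-1}2\Big\rfloor,
\]
and write $y=\max\{1,x/\tau\}$ for $x\in[0,1]$. Let $Z(x)=\prod_{j=1}^N(x-\alpha_j)/(x+\alpha_j)$ be as in \eqref{eq:Gan}. Since $N=n/2-O(\sqrt n)$, we have $e^{-\pi\sqrt{Nr}}\le C\tau^r$. Together with $|Z|\le1$, this gives $Z(x)^2\le Cy^{-2r}$ on $[0,1]$. Note also that $Z(-x)=1/Z(x)$.

Next consider the even function
\[
E(x)=\prod_{j=1}^J\frac{1+e^\beta v_j}{1+v_j},\qquad v_j=e^{-2j}x^2/\tau^2 .
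\]
The logarithm of the $j$-th factor is $O(v_j)$ if $v_j<1$, and $\beta+O(1/v_j)$ if $v_j\ge1$. The second case occurs for $\lfloor\log y\rfloor$ indices, and the error terms are bounded by geometric series. Hence $y^\beta/C\le E(x)\le Cy^\beta$ on $[0,1]$.

For $\kappa>0$, the function $h(x)=\kappa xE(x)/(\tau Z(x)^2)$ has degree at most $1+2J+2N\le n$. Since $1+\beta-2r=-b$, we can fix $\kappa=\kappa(a,b)$ so that $0\le-h(-x)\le y^{-b}/2$ on $[0,1]$. On $[0,1]$ the function $h$ takes values in $[0,\infty]$. Since $1+\beta+2r=a$, it satisfies $h(x)\ge y^a/C$ on $[\tau,1]$. Therefore $u=h/(1+h)$ has the stated properties.
\end{proof}

The optimal measures of \cite{KLR,RKL} may place singular mass where $Q$ is minimal. The next lemma imitates such a mass at a cost in order that does not depend on $d$. We write $\bar Q=Q-\min Q$. Continuity of function-valued maps refers to the uniform norm.

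\begin{lemma}\label{lem:spike}
Let $K\subset V_0$ be compact and $\zeta>0$. There is a continuous map $Q\mapsto s_Q$ on $K$ such that $s_Q$ is positive, has order at most $4$, and
\[
\int s_Q^\nu=1,\qquad\int s_Q^{\nu-1}\le\zeta,\qquad\int\bar Qs_Q^\nu\le\zeta .
\]
\end{lemma}

\begin{proof}
Put $r=\zeta/3$ and $K'=\{Q\in K:\|\bar Q\|_\infty\ge2r\}$. Enlarging $K$, we may assume that $K'$ contains some $Q_*$. For $Q\in K'$ and $\epsilon>0$ let
\[
w_Q=\frac{\kappa}{(\bar Q-r)^2+\epsilon},
\]
where $\kappa=\kappa(Q,\epsilon)>0$ is chosen so that $\int w_Q^\nu=1$. We claim that, for some $\epsilon$,
\begin{equation}\label{eq:w}
\int w_Q^{\nu-1}\le2^{1-\nu}\zeta\quad\text{and}\quad\int\bar Qw_Q^\nu\le\zeta\qquad\text{for all }Q\in K'.
\end{equation}
Otherwise \eqref{eq:w} fails along sequences $\epsilon_j\to0$ and $Q_j\to Q\in K'$. Denote the corresponding objects by $w_j$ and $\kappa_j$. The Lipschitz function $\bar Q-r$ takes both signs, so it has a zero on each member of an open family of parallel segments. Fubini's theorem gives $\int|\bar Q-r|^{-2\nu}=\infty$, and Fatou's lemma then gives $\kappa_j\to0$.

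The zero set of a nonzero trigonometric polynomial is null, so $w_j\to0$ almost everywhere. The functions $w_j^{\nu-1}$ are bounded in $L^{\nu'}$, hence uniformly integrable, and thus $\int w_j^{\nu-1}\to0$. Moreover $w_j\le\kappa_j/r^2$ where $\bar Q_j>2r$, so $\limsup\int\bar Q_jw_j^\nu\le2r<\zeta$. This contradiction proves the claim.

Fix such an $\epsilon$. For $Q\in K$ put $\chi=\min\{1,(\|\bar Q\|_\infty/r-2)_+\}$ and
\[
\tilde s=\chi w_Q+(1-\chi)w_{Q_*},\qquad s_Q=\tilde s/\|\tilde s\|_{L^\nu},
\]
where $\chi w_Q=0$ outside $K'$. This map is continuous, and $s_Q$ has order at most $4$. Since $\|\tilde s\|_{L^\nu}\ge1/2$, convexity and \eqref{eq:w} give $\int s_Q^{\nu-1}\le\zeta$. If $\|\bar Q\|_\infty\le\zeta$, the last inequality of the lemma is trivial. Otherwise $\chi=1$, and it follows from \eqref{eq:w}.
\end{proof}

From now on we set
\[
\gamma=2\pi\sqrt{\frac{\nu-1}{3\nu-1}}\ \ge\ \frac{2\pi}{\sqrt5}.
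\]

\begin{proposition}\label{prop:near}
There is a constant $C_1$, depending only on $\nu$, with the following property. For all $n\ge6$ and $R>0$ there is a continuous map $(P,Q)\mapsto\Psi_{P,Q}\in\Rc_n$ on
\[
\{P\in V:\|P\|_\infty\le2\}\times\{Q\in V_0:\|Q\|_\infty\le R\}
\]
such that $\int\Psi_{P,Q}=1$ and, for every density $\Phi$ of unit mass,
\[
L(\Phi,P,Q)\le L(\Psi_{P,Q},P,Q)+\eta_n,\qquad\eta_n:=C_1e^{-\gamma\sqrt n}.
\]
\end{proposition}

\begin{proof}
As $L$ is linear in $(P,Q)$, it suffices to treat $\|P\|_\infty\le1$. Take $u$ from Lemma~\ref{lem:switch} with degree $n-5$, $a=1/2$ and $b=\nu'$. Then $\tau=e^{-\gamma\sqrt{n-5}}\le Ce^{-\gamma\sqrt n}$. The function $\rho(x)=xu(x)+\tau^\nu$ maps $[-1,1]$ into $(0,2]$. We first show that
\begin{equation}\label{eq:rho}
D(\rho(x),x)\le C\big(\tau\rho(x)^{\nu-1}+\tau^\nu\big),\qquad|x|\le1 .
\end{equation}
Since $D$ is Lipschitz on $[0,2]\times[-1,1]$, it is enough to bound $D(xu(x),x)$ by the right-hand side. For $x<0$, \eqref{eq:D} gives $D(xu,x)\le3|x|^\nu|u|^{\nu-1}\le C\tau^\nu$. For $x>0$ it gives $D(xu,x)\le Cx^\nu(1-u)^2\le C\tau x^{\nu-1}$. In that case $x=xu+x(1-u)\le\rho+C\sqrt{\tau x}$, whence $x\le C(\rho+\tau)$. This proves \eqref{eq:rho}.

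Take $s_Q$ from Lemma~\ref{lem:spike}, with $\zeta\in(0,1]$ to be fixed below. Let $t$ be the smallest number in $[\tau,\infty)$ for which
\[
g=\rho(P)/Y,\qquad Y=\bar Q+t,
\]
satisfies $\int g^\nu\le1$. Let $\beta\in[0,1]$ solve $\int(g+\beta s_Q)^\nu=1$, and define
\[
\Psi_{P,Q}=(g+\beta s_Q)^\nu .
\]
The two integrals are jointly continuous in all the variables, and strictly monotone in $t$ and in $\beta$, respectively. Hence $t$, $\beta$ and $\Psi_{P,Q}$ are continuous in $(P,Q)$. Since $g$ has order at most $n-4$, we have $\Psi_{P,Q}\in\Rc_n$.

On densities of unit mass, replacing $Q$ by $Y$ changes $L$ by an additive constant, so we may work with $Y$. By \eqref{eq:gap}, \eqref{eq:rho} and $Y\ge\tau$,
\[
L(\Phi,P,Y)-L(g^\nu,P,Y)\le\int Y^{1-\nu}D(\rho(P),P)\le C\tau\int(g^{\nu-1}+1)\le2C\tau .
\]
If $t>\tau$, then $\beta=0$ and we are done. If $t=\tau$, then $g\le2/\tau$ and $Y\le2R+1$. The binomial theorem gives a constant $M$, depending only on $\nu$, $\tau$ and $R$, such that
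\[
L(g^\nu,P,Y)-L(\Psi_{P,Q},P,Y)\le\int Ys_Q^\nu+M\sum_{j=1}^{\nu-1}\int s_Q^j\le\tau+\zeta+M\nu\,\zeta^{1/(\nu-1)} .
\]
We fix $\zeta$ so small that the last expression is at most $2\tau$.
\end{proof}

The error $\eta_n$ does not depend on $R$. This is what will allow us to enforce the covariance constraints without increasing the order.

\section{Exact matching for every $\nu\ge2$}\label{sec:exact}

We first identify the data for which exact matching is possible. Then we select the multipliers in Proposition~\ref{prop:near} by a fixed-point argument.

\subsection{The feasibility margin}

\begin{assumption}\label{as:feas}
We have $c_{\mathbf0}=1$, and the set $\Sc(\cb)$ of densities with $\cb(\Phi)=\cb$ is nonempty.
\end{assumption}

The feasibility assumption of \cite{ZZb} implies this one, after dividing $\cb$ by $c_{\mathbf0}$ and $\mb$ by $c_{\mathbf0}^{1/\nu'}$. Define the \emph{margin} of the data by
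\[
\delta(\cb,\mb)=\min_{P\in V_0,\ \|P\|_\infty=1}\ \sup_{\Phi\in\Sc(\cb)}\ip{\pb}{\mb(\Phi)-\mb}.
\]
The minimum is attained because, by \eqref{eq:apriori}, the supremum is Lipschitz in $P$.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{as:feas}, the function $\delta(\cb,\cdot)$ is concave, $1$-Lipschitz and at most $2$. If a density $\Phi_0$ matches the data, then $\delta(\cb,\mb)\ge0$. If in addition $\Phi_0>0$ almost everywhere, then $\delta(\cb,\mb)>0$.
\end{lemma}

\begin{proof}
The function is a minimum of affine $1$-Lipschitz functions of $\mb$. Choosing $P$ with $\ip{\pb}{\mb}\ge0$ and using \eqref{eq:apriori} gives $\delta\le2$. Choosing $\Phi=\Phi_0$ gives $\delta\ge0$.

Now let $\Phi_0>0$ almost everywhere and $P\in V_0\setminus\{0\}$. The set $\{P<0\}$ is open, symmetric and nonempty, so the even functions in $L^\infty$ vanishing outside it form an infinite-dimensional space. This space contains some $\psi\ne0$ with $|\psi|\le1$ and $\int e^{i\ip{\kb}{\thetab}}\psi\Phi_0=0$ for all $\kb\in\Lambda$. Then $\Phi_\pm=(1\pm\psi)\Phi_0\in\Sc(\cb)$, and strict concavity of $x^{1/\nu'}$ gives
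\[
\sum_\pm\ip{\pb}{\mb(\Phi_\pm)-\mb}
=\nu'\int P\Phi_0^{1/\nu'}\big[(1+\psi)^{1/\nu'}+(1-\psi)^{1/\nu'}-2\big]>0 .
\]
Thus the supremum is positive for every such $P$.
\end{proof}

\subsection{Selection of the multipliers}

\begin{proposition}\label{prop:fixed}
Let Assumption~\ref{as:feas} hold, and let $\mb$ be arbitrary, $n\ge6$ and $\lambda\in[0,1]$. There are $\hat\Phi\in\Rc_n\cap\Sc(\cb)$ and $\hat P\in V_0$ with $\|\hat P\|_\infty\le1$ such that $\hat e=\|\mb(\hat\Phi)-\mb\|$ satisfies
\begin{equation}\label{eq:key}
\hat e+\ip{\hat\pb}{\mb(\Phi)-\mb}\le\lambda\big[H(\hat\Phi)-H(\Phi)\big]+\eta_n\qquad\text{for all }\Phi\in\Sc(\cb).
\end{equation}
Moreover, $\|\hat P\|_\infty=1$ if $\hat e>0$.
\end{proposition}

\begin{proof}
Fix $\Phi_0\in\Sc(\cb)$. The function $Q\mapsto\int\bar Q\Phi_0=\ip{\qb}{\cb}-\min Q$ is continuous, positively homogeneous, and positive on $V_0\setminus\{0\}$. Hence we can choose $R$ such that
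\begin{equation}\label{eq:R}
\ip{\qb}{\cb}-\min Q>4+\|\mb\|+\eta_n\qquad\text{whenever }Q\in V_0,\ \|Q\|_\infty=R .
\end{equation}
Identify polynomials with their coefficient vectors. On the compact convex set
\[
K=\{(P,Q)\in V_0\times V_0:\ \|P\|_\infty\le1,\ \|Q\|_\infty\le R\}
\]
consider the continuous map
\[
F(P,Q)=\big(\mb-\mb(\Psi_{\lambda+P,Q}),\ \cb(\Psi_{\lambda+P,Q})-\cb\big).
\]
It takes values in $V_0\times V_0$, because $\Psi_{\lambda+P,Q}$ has unit mass. By Brouwer's theorem, the map sending $x\in K$ to the Euclidean projection of $x+F(x)$ onto $K$ has a fixed point $\hat x=(\hat P,\hat Q)$. This point maximizes $\ip{F(\hat x)}{x}$ over $x\in K$.

Put $\hat\Phi=\Psi_{\lambda+\hat P,\hat Q}$. Maximality in each of the two factors gives
\[
\ip{\hat\pb}{\mb-\mb(\hat\Phi)}=\hat e,\qquad\ip{\hat\qb}{\cb(\hat\Phi)-\cb}\ge0 .
\]
It also gives $\|\hat P\|_\infty=1$ if $\hat e>0$, and $\|\hat Q\|_\infty=R$ if $\cb(\hat\Phi)\ne\cb$. By Proposition~\ref{prop:near} and \eqref{eq:L}, every density $\Phi$ of unit mass therefore satisfies
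\begin{equation}\label{eq:key2}
\hat e+\ip{\hat\pb}{\mb(\Phi)-\mb}+\ip{\hat\qb}{\cb-\cb(\Phi)}\le\lambda\big[H(\hat\Phi)-H(\Phi)\big]+\eta_n .
\end{equation}
Let $\Phi$ concentrate near the minimum points of $\hat Q$. Using \eqref{eq:apriori}, we obtain $\ip{\hat\qb}{\cb}-\min\hat Q\le4+\|\mb\|+\eta_n$. By \eqref{eq:R} we must have $\|\hat Q\|_\infty<R$, and so $\cb(\hat\Phi)=\cb$. Finally, for $\Phi\in\Sc(\cb)$ the inequality \eqref{eq:key2} reduces to \eqref{eq:key}.
\end{proof}

Our main result follows by choosing $\lambda$ appropriately.

\begin{theorem}\label{thm:main}
For every $\nu\ge2$ there is a constant $C_\nu$ such that the following holds with $\varepsilon_n=C_\nu e^{-\gamma\sqrt n}$, for all $d$, all $\Lambda$, all $n\ge6$ and all $\cb$ satisfying Assumption~\ref{as:feas}.
\begin{itemize}
\item[(i)] For every $\mb$ there is $\hat\Phi\in\Rc_n$ with $\cb(\hat\Phi)=\cb$ and
\[
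\|\mb(\hat\Phi)-\mb\|\le\inf_{\Phi\in\Sc(\cb)}\|\mb(\Phi)-\mb\|+\varepsilon_n .
\]
\item[(ii)] If $\delta=\delta(\cb,\mb)\ge\varepsilon_n$, there is $\hat\Phi\in\Rc_n$ with
\[
\cb(\hat\Phi)=\cb,\qquad\mb(\hat\Phi)=\mb,\qquad H(\hat\Phi)\ge H^*(\cb,\mb)-\varepsilon_n/\delta .
\]
\end{itemize}
In particular, the data are matched in some $\Rc_n$ if and only if they are matched by an almost everywhere positive density, and this holds if and only if $\delta(\cb,\mb)>0$.
\end{theorem}

\begin{proof}
Take $C_\nu=4C_1$, so that $\varepsilon_n=4\eta_n$. Part (i) follows from \eqref{eq:key} with $\lambda=0$.

For (ii) take $\lambda=\delta/4$, which is at most $1/2$ by Lemma~\ref{lem:margin}. Suppose that $\hat e>0$. Then $\|\hat P\|_\infty=1$. Bounding the right-hand side of \eqref{eq:key} by \eqref{eq:apriori} and taking the supremum over $\Phi$, we get
\[
\hat e+\delta\le2\lambda+\eta_n\le3\delta/4,
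\]
which is impossible. Hence $\hat e=0$. For any $\Phi$ matching the data, \eqref{eq:key} now gives $H(\Phi)\le H(\hat\Phi)+\eta_n/\lambda$, and $\eta_n/\lambda=\varepsilon_n/\delta$. The last assertion follows from (ii) and Lemma~\ref{lem:margin}.
\end{proof}

Thus, when $\delta>0$, exact matching with entropy loss at most $\epsilon\in(0,1]$ is achieved at every order
\[
n\ge\max\Big\{6,\ \frac{3\nu-1}{4\pi^2(\nu-1)}\log^2\frac{C_\nu}{\delta\epsilon}\Big\},
\]
and $\nu=2$ is admissible in every dimension. Part (i) covers all the data allowed in \cite{ZZb}, including those which no density matches.

\begin{remark}
A positive margin equals the distance from $\mb$ to the complement of $\{\mb(\Phi):\Phi\in\Sc(\cb)\}$. Indeed, every point at distance less than $\delta$ from $\mb$ has positive margin by Lemma~\ref{lem:margin}, and is attained by Theorem~\ref{thm:main}. Conversely, if the open ball of radius $r$ about $\mb$ is attained, then $\delta\ge r$ by definition.
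\end{remark}

\section{Optimality of the order}\label{sec:opt}

In this section constants may depend on $\nu$, $\Lambda$ and the polynomials $P,Q$ under consideration, but never on $n$. We put
\[
\omega_n=\sqrt n\,e^{-2\pi\sqrt{(\nu-1)n}}\le1 .
\]

\subsection{A lower bound}

For $\vb\in\Zbb^d$ let $N=\max_{\kb\in\Lambda}\ip{\kb}{\vb}$. The restriction of $P\in V$ to a line $t\mapsto\thetab+t\vb$ is a trigonometric polynomial of degree at most $N$. We call $P$ \emph{fully oscillating} if, on some such line with $N\ge1$, it has $2N$ simple zeros modulo $2\pi$.

We shall use the inequality behind Newman's lower bound \cite{New}:
\begin{equation}\label{eq:New}
\int_0^\infty\left|\log\left|\frac{x-\xi}{x+\xi}\right|\right|\frac{dx}x\le\frac{\pi^2}2,\qquad\xi\in\mathbb C .
\end{equation}
To verify it, note that for fixed $|\xi|>0$ the integrand is largest when $\xi$ is real. The integral then equals $4\sum_{j\ge0}(2j+1)^{-2}=\pi^2/2$.

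\begin{proposition}\label{prop:lower}
Let $P\in V$ be fully oscillating and let $Q\in V$ be positive. There is $\kappa>0$ such that $\Dc(f;P,Q)\ge\kappa\omega_n$ for every $n\ge1$ and every positive $f$ of order at most $n$.
\end{proposition}

\begin{proof}
By the implicit function theorem, there are a nonempty open set $\Theta\subset\Tbb^d$ and $x_1>0$ with the following property. For $\thetab\in\Theta$ and $|x|\le x_1$, the equation $P(\thetab+t\vb)=x$ has $2N$ distinct solutions $t_j(x)$ modulo $2\pi$, which are smooth in $x$. Dividing $P$ and $Q$ by $x_1$ only multiplies $\Dc$ by a constant, so we assume $x_1=1$. Fix $\thetab\in\Theta$ and regard all functions as functions of $t$ on this line.

Write $f=A/B$ and set
\[
u=\frac{Qf}P,\qquad h=\frac u{1-u}=\frac{QA}{PB-QA}.
\]
The numerator of $h$ is positive, and its denominator is negative at the zeros of $P$. Hence $h$ is a ratio of two nonzero polynomials in $z=e^{it}$, each of degree at most $2(n+1)N$.

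The numbers $z_j(x)=e^{it_j(x)}$ are all the roots of $z^N(P-x)$. This is a polynomial in $z$ of degree $2N$ whose leading coefficient does not depend on $x$. It follows that, for each $\alpha\in\mathbb C$, the product $\prod_j(z_j(x)-\alpha)$ is an affine function of $x$, not identically zero. Factoring $h$, we see that
\[
\Pi(x)=\prod_{j=1}^{2N}h(t_j(x))
\]
is a nonzero constant times at most $4(n+1)N$ factors of the form $(x-\xi)^{\pm1}$. By \eqref{eq:New},
\begin{equation}\label{eq:Pi}
\int_0^1\left|\log\left|\frac{\Pi(x)}{\Pi(-x)}\right|\right|\frac{dx}x\le2N\pi^2(n+1).
\end{equation}

For $0<x\le1$ define the positive continuous function
\[
\Delta(x)=4\sum_{j=1}^{2N}\Big[\big(1-u(t_j(x))\big)^2+|u(t_j(-x))|^{\nu-1}\Big],
\]
and put $\sigma=\frac12+\frac1{\nu-1}=\frac{\nu+1}{2(\nu-1)}$. Suppose that $\Delta(x)\le1$. Then $u(t_j(x))\ge1/2$, and so $|h(t_j(x))|\ge\Delta(x)^{-1/2}$. Since $u(t_j(-x))<0$, we also have $|h(t_j(-x))|\le\Delta(x)^{1/(\nu-1)}$. Therefore
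\[
2N\sigma\log\frac1{\Delta(x)}\le\left|\log\left|\frac{\Pi(x)}{\Pi(-x)}\right|\right| .
\]
This inequality is trivial when $\Delta(x)>1$, so it holds almost everywhere on $(0,1]$.

Let $I=\int_0^1x^\nu\Delta(x)\,dx$ and $\ell>0$. Jensen's inequality for the probability measure $dx/(\ell x)$ on $[e^{-\ell},1]$, followed by \eqref{eq:Pi}, gives
\[
\log\frac I\ell\ge\frac1\ell\int_{e^{-\ell}}^1\log\big(x^{\nu+1}\Delta(x)\big)\frac{dx}x
\ge-\frac{(\nu+1)\ell}2-\frac{\pi^2(n+1)}{\sigma\ell}.
\]
With $\ell=\frac{2\pi}{\nu+1}\sqrt{(\nu-1)(n+1)}$ we obtain
\[
I\ge\ell\,e^{-2\pi\sqrt{(\nu-1)(n+1)}}\ge\omega_n/C .
\]

The arcs $t_j([-1,1])$ are disjoint, and $|t_j'|\ge1/\|\partial_\vb P\|_\infty$. Hence \eqref{eq:D} yields
\[
\int_0^{2\pi}D(Qf,P)\,dt\ge\frac{I}{4(\nu-1)\|\partial_\vb P\|_\infty}\ge\omega_n/C,
\]
uniformly in $\thetab\in\Theta$. By translation invariance, the integral of the left-hand side over $\thetab\in\Tbb^d$ is $2\pi\int D(Qf,P)$. Since $\mu(\Theta)>0$ and $Q$ is bounded, the claim follows.
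\end{proof}

Fully oscillating polynomials exist for every $\Lambda$. Choose $\vb_*\in\Zbb^d$ such that $\kb\mapsto\ip{\kb}{\vb_*}$ is injective on $\Lambda$, and let $\kb_*$ be the point of $\Lambda$ where this map is largest. Then $\cos\ip{\kb_*}{\thetab}$ and $1+2\cos\ip{\kb_*}{\thetab}$ are fully oscillating.

\begin{theorem}\label{thm:order}
For all $\nu\ge2$, $d$ and $\Lambda$, there are $\kappa>0$ and $\cb$ satisfying Assumption~\ref{as:feas} with the following property. For every $n\ge1$ there is $\mb$ such that
\[
\delta(\cb,\mb)\ge\kappa\omega_n\qquad\text{and}\qquad\|\mb(\Phi)-\mb\|\ge\kappa\omega_n\quad\text{for all }\Phi\in\Rc_n\cap\Sc(\cb).
\]
Consequently, the least order $n(\delta)$ at which all data of margin at least $\delta$ can be matched satisfies, as $\delta\to0$,
\begin{equation}\label{eq:order}
\frac{1-o(1)}{4\pi^2(\nu-1)}\le\frac{n(\delta)}{\log^2(1/\delta)}\le\frac{3\nu-1+o(1)}{4\pi^2(\nu-1)} .
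\end{equation}
\end{theorem}

\begin{proof}
Let $P=\cos\ip{\kb_*}{\thetab}\in V_0$, and let $Q$ be the positive constant for which $\Phi_*=(P_+/Q)^\nu$ has unit mass. Put $\cb=\cb(\Phi_*)$ and $\mb_*=\mb(\Phi_*)$. By \eqref{eq:L}, \eqref{eq:gap} and Proposition~\ref{prop:lower}, there is $\kappa_1\in(0,1]$ such that every $\Phi\in\Rc_n\cap\Sc(\cb)$ satisfies
\[
\|\mb_*-\mb(\Phi)\|\ge\ip{\pb}{\mb_*-\mb(\Phi)}=\Dc(\Phi^{1/\nu};P,Q)\ge\kappa_1\omega_n .
\]
By Theorem~\ref{thm:main}(i), $\Sc(\cb)$ contains a positive density $\Phi_1$. Its margin $\delta_1=\delta(\cb,\mb(\Phi_1))$ is positive by Lemma~\ref{lem:margin}. Put $\alpha=\kappa_1\omega_n/8$ and $\mb=(1-\alpha)\mb_*+\alpha\mb(\Phi_1)$. Lemma~\ref{lem:margin} gives $\delta(\cb,\mb)\ge\alpha\delta_1$, and \eqref{eq:apriori} gives $\|\mb-\mb_*\|\le\kappa_1\omega_n/2$. This proves the first assertion with $\kappa=\kappa_1\delta_1/8$.

In particular, $n(\delta)>n$ whenever $\kappa\omega_n\ge\delta$, which gives the lower bound in \eqref{eq:order}. The upper bound follows from Theorem~\ref{thm:main}(ii).
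\end{proof}

\begin{remark}
The case $n=1$ applies to the spectra of \cite{ZZa,ZZb}. It shows that, for some data generated by a positive rational density, their cepstral error stays bounded away from zero for all values of the regularization parameter. No other barrier can repair this within $\Rc_1$.
\end{remark}

\subsection{The exact rate for regular data}

Call a pair $(P,Q)\in V\times V$ \emph{regular} if $p_{\mathbf0}=1$, $Q>0$, the gradient of $P$ does not vanish on $\{P=0\}$, and the linear map
\[
\xi=(\tilde P,\tilde Q)\longmapsto W_\xi=\tilde PQ-\tilde QP
\]
is injective on $V_0\times V$. Let $(\cb,\mb)$ be the moments of $\Phi_*=(P_+/Q)^\nu$; here we do not normalize $c_{\mathbf0}$. By \eqref{eq:L} and \eqref{eq:gap}, every $\Phi$ matching these data satisfies
\begin{equation}\label{eq:loss}
H(\Phi_*)-H(\Phi)=\Dc(\Phi^{1/\nu};P,Q).
\end{equation}
So $\Phi_*$ is the unique maximizer in \eqref{eq:primal}. Let $G_n$ be the infimum of the entropy loss \eqref{eq:loss} over all $\Phi\in\Rc_n$ matching the data.

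\begin{theorem}\label{thm:rate}
If $(P,Q)$ is regular, then $G_n\le C\omega_n$ for all large $n$. If in addition $P$ is fully oscillating, then for some $\kappa>0$ and all large $n$,
\[
\kappa\sqrt n\,e^{-2\pi\sqrt{(\nu-1)n}}\le G_n\le C\sqrt n\,e^{-2\pi\sqrt{(\nu-1)n}} .
\]
For all $\nu\ge2$, $d$ and $\Lambda$, the data arising from pairs with both properties form a nonempty open set.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:loss} and Proposition~\ref{prop:lower}.

For the upper bound, take $u$ from Lemma~\ref{lem:switch} with degree $n-3$, $a=(\nu+1)/2$ and $b=(\nu+1)/(\nu-1)$. Then $\tau^{\nu+1}=e^{-2\pi\sqrt{(\nu-1)(n-3)}}$. By \eqref{eq:D} and $2\nu-2\ge\nu$, for $0<|x|\le1$ we have
\begin{equation}\label{eq:point}
D(xu(x),x)+\big|(xu(x))^{\nu-1}-x_+^{\nu-1}\big|^2\le C\min\{|x|^\nu,\ \tau^{\nu+1}/|x|\}.
\end{equation}
Since $0$ is a regular value of $P$, the image of $\mu$ under $P/\|P\|_\infty$ has a bounded density near $0$. The integral of the right-hand side of \eqref{eq:point} against this image measure is therefore at most $C\tau^{\nu+1}(1+\log(1/\tau))\le C\omega_n$. Define
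\[
f_n=\frac{P\,u(P/\|P\|_\infty)+\omega_n}{Q},\qquad f_*=\frac{P_+}Q .
\]
The functions $f_n$ are positive and uniformly bounded. The maps $D$, $r\mapsto r^{\nu-1}$ and $r\mapsto r^{\nu'}$ are Lipschitz on bounded sets, so we obtain
\begin{equation}\label{eq:fn}
\Dc(f_n;P,Q)\le C\omega_n,\qquad
\|f_n^{\nu-1}-f_*^{\nu-1}\|_{L^2}+\|f_n^\nu-f_*^\nu\|_{L^2}\le C\sqrt{\omega_n}.
\end{equation}

We now correct the moments. For $\xi$ in a closed ball about $0$ on which $\|W_\xi\|_\infty\le1/2$, the density $\Phi_{n,\xi}=(f_n(1+W_\xi))^\nu$ belongs to $\Rc_n$. Put
\[
T_n(\xi)=\big(\mb(\Phi_{n,\xi})-\mb,\ \cb-\cb(\Phi_{n,\xi})\big),\qquad
\phi_n(\xi)=\Dc\big(f_n(1+W_\xi);P,Q\big).
\]
Define $T_*$ and $\phi_*$ in the same way with $f_*$ in place of $f_n$. All these maps are polynomials in $\xi$ of degree at most $\nu$. By \eqref{eq:fn}, the coefficients of $T_n-T_*$ and of $\phi_n-\phi_*$ are $O(\sqrt{\omega_n})$. We have $T_*(0)=0$ and, for $\xi\ne0$,
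\[
\ip{T_*'(0)\xi}{\xi}=\nu\int\big(\tilde Pf_*^{\nu-1}-\tilde Qf_*^\nu\big)W_\xi=\nu\int\frac{f_*^{\nu-1}W_\xi^2}Q>0 ,
\]
because $W_\xi$ is a nonzero polynomial and $\{P>0\}$ is a nonempty open set. Thus $T_*'(0)$ is invertible.

On a smaller fixed ball and for large $n$, the map $\xi\mapsto\xi-T_*'(0)^{-1}T_n(\xi)$ has Lipschitz constant at most $1/2$ and moves the origin by $O(\sqrt{\omega_n})$. It therefore has a unique fixed point $\xi_n$ there, and $|\xi_n|\le C\sqrt{\omega_n}$. The density $\Phi_{n,\xi_n}$ matches the data. Since $\phi_*$ is minimal at $0$, we have $\nabla\phi_n(0)=O(\sqrt{\omega_n})$. Hence
\[
G_n\le\phi_n(\xi_n)\le\phi_n(0)+C\sqrt{\omega_n}\,|\xi_n|+C|\xi_n|^2\le C\omega_n .
\]

It remains to prove the last assertion. Regular pairs with fully oscillating $P$ form an open subset of $(1+V_0)\times V$, which has the same dimension as the space of data. The map from pairs to data is continuous. If two such pairs $(P,Q)$ and $(P',Q')$ give the same data, they give the same maximizer. Then $P'Q=Q'P$ on $\{P>0\}$, hence everywhere. This means $W_{(P'-P,\,Q'-Q)}=0$, so the pairs coincide. By invariance of domain, the image is open.

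To see that it is nonempty, take $P=1+2\cos\ip{\kb_*}{\thetab}$ and $Q=1$. Only the injectivity of $W$ needs to be checked. If $\tilde P=\tilde QP$, comparing degrees on the line $t\mapsto t\vb_*$ shows that $\tilde Q$ is constant on that line. By the choice of $\vb_*$ it is constant on $\Tbb^d$. Then $\tilde p_{\mathbf0}=0$ forces $\tilde P=\tilde Q=0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

No relation between $\nu$ and $d$ is needed to model covariance and $\nu$-cepstral data by the $\nu$-th power of a positive rational function. All the moments can be matched exactly whenever they come from an almost everywhere positive density. In the worst case the required order grows like the squared logarithm of the inverse margin, with an upper bound that is independent of the dimension and of the number of moments.

Two questions remain open. First, the leading constants in \eqref{eq:order} differ by the factor $3\nu-1$. Second, Theorem~\ref{thm:main} is an existence result: unlike the convex problem of \cite{ZZb}, it does not single out a unique spectrum, and it does not bound the height of the spectral peaks. For regular data the proof of Theorem~\ref{thm:rate} gives an explicit construction from the optimal multipliers. A comparable procedure for all data of positive margin would be of practical interest.

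\end{document}
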